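# On the Nonlinearities for Which the Wiener Direction Is Optimal in a Perceptron with Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feuer and Cristi asserted that, with jointly Gaussian data, the optimal weight vector of a perceptron without threshold is collinear with the Wiener solution whatever the nonlinearity. This is known for criteria convex in the weighted sum, but it is false in general, even for the hyperbolic tangent with squared error. We give exact conditions for it, in classes of criteria whose dependence on the training signal is unrestricted.**

**For a cone of continuous, coercive, exponentially bounded criteria satisfying a nondegeneracy assumption, the condition is one integro-differential inequality, of which convexity is the simplest case. Among continuous nondecreasing activations of at most exponential growth, the Wiener direction is optimal for every loss convex in the output exactly when the activation is linear, an error function, or one of a one-parameter family of limiters containing the soft limiter. For these activations and a strictly convex loss, every local minimum is collinear. In a layer of two or more units only the first two kinds survive. For bounded activations of this class we also give an exact condition for the squared error.**

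## I. Introduction

A perceptron forms a weighted sum $y=W^TX$ of its inputs and is judged by $J(W)=E\{f(y,d)\}$, where $d$ is a training signal. Let $R=E\{XX^T\}$ and $P=E\{dX\}$. Theorem 1 of Feuer and Cristi [1] states that, for jointly Gaussian data and any exponentially bounded $f$, a minimizer of $J$ must be a multiple of the Wiener solution $R^{-1}P$.

Some restriction on $f$ is needed. If $E\{d^2\}=1$ and $f=(y^2+d^2-4)^2$, then
$$J(W)=3(W^TRW-1)^2+4(P^TW)^2+8 .$$
With at least two inputs and $P\ne0$, no minimizer is collinear with $R^{-1}P$. The proof in [1] arrives at an equation $\alpha_1RW+\alpha_2P=0$, and here both scalars vanish.

The valid results of this kind make further assumptions. Price's theorem [2] gives collinearity for $f=[h(d)-g(y)]^2$ when both $h$ and $g$ are nondecreasing. The closest general result is that of Li and Duan [3], who allow any dependence on $d$, and more general inputs, but require $f$ to be convex in $y$. Nonconvex networks have been treated with strong weight decay [4], and with smooth losses, trained thresholds and arbitrarily small weight decay [5]. Rectifier networks without thresholds are treated in [6], for a rectifier teacher and nonnegative output weights.

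We keep the setting of [1], with no threshold and no penalty, and find *the condition that replaces convexity* (Theorem 1). We then solve it for the perceptron (Theorem 2), treat the squared error (Theorem 3), and consider a layer of several units, a direction proposed in [1] (Theorem 4).

Several ingredients are classical. That independent Gaussian noise merely rescales an error function is familiar from probit models [7]. The derivatives of our limiters are the densities of Kingman's spherical random walks [8], and related identities between additive noise and random scaling appear in [9]. We use a separation argument of Strassen's type [10] and the compactness proof of the Lévy–Khintchine formula [11].

## II. The Main Result

Fix $N\ge2$. By *data* we mean a zero-mean Gaussian pair $(X,d)\in\mathbb R^N\times\mathbb R$ with nonsingular covariance and $P\neq0$. A *criterion* is a measurable $f$ with
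$$0\le f(y,d)\le Ce^{C(|y|+|d|)}$$
whose *sections* $f(\cdot,d)$ are continuous and have limits in $[0,\infty]$ at $\pm\infty$. A class of criteria has the *Wiener property* if, for each of its members and all data,
$$\inf_{W}J(W)=\inf_{\alpha\in\mathbb R}J(\alpha R^{-1}P).\tag{1}$$

We choose coordinates with $R=I$ and $P$ along the first axis, and put $T=x_1$. Then
$$y=\alpha T+sZ,\tag{2}$$
where $Z$ is standard Gaussian and independent of $(T,d)$. We write $J=J(\alpha,s)$. The collinear vectors are those with $s=0$, and $J$ is smooth for $s>0$.

Let $\Lambda=[-\infty,\infty]$, and define on it the continuous functions
$$\chi(\lambda)=\frac{\lambda-1}{1+(\lambda-1)^2},\qquad \kappa(\lambda)=\frac{(\lambda-1)^2}{1+(\lambda-1)^2}.$$
A *generator* $\mathcal A$ consists of numbers $a\ge0$, $b\in\mathbb R$ and a measure $\nu$ on $\Lambda\setminus\{1\}$ with $\int\kappa\,d\nu<\infty$. It describes an infinitesimal random change of gain:
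$$\mathcal AF(y)=ay^2F''(y)+byF'(y)+\int[F(\lambda y)-F(y)-\chi(\lambda)yF'(y)]\,\nu(d\lambda).\tag{3}$$

We interpret (3) weakly. A *test function* is a smooth $\varphi$ which, with all its derivatives, decays faster than every exponential. For a section $F$ and $\varphi\ge0$, the function
$$K(\lambda)=K_{F,\varphi}(\lambda)=\int F(\lambda y)\varphi(y)\,dy$$
is continuous from $\Lambda$ to $[0,\infty]$ and smooth on $(0,\infty)$. We put $\langle F'',\varphi\rangle=\int F\varphi''$ and
$$\langle\mathcal AF,\varphi\rangle=\mathcal A[K]:=aK''(1)+bK'(1)+\int[K(\lambda)-K(1)-\chi(\lambda)K'(1)]\,\nu(d\lambda).$$
For bounded $F$ these definitions need no sign restriction on $F$ or $\varphi$. The inequality
$$F''\ge\mathcal AF\tag{4}$$
means that $\langle F''-\mathcal AF,\varphi\rangle\ge0$ for all test functions $\varphi\ge0$. It is *strict* if this number is positive for some compactly supported $\varphi\ge0$. The number is then positive for every Gaussian density, since a multiple of that density dominates $\varphi$.

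*Theorem 1:* Let $\mathcal C$ be a convex cone of continuous, nonnegative, exponentially bounded functions whose nonzero members tend to infinity as $|y|\to\infty$. Suppose some $F_0\in\mathcal C$ has a unique minimum point $y_0\ne0$, is $C^2$ near $y_0$, and has $F_0''(y_0)>0$.

The criteria with sections in $\mathcal C$ have the Wiener property if and only if there is one generator $\mathcal A$ such that (4) holds for all $F\in\mathcal C$. In that case $J$ has a collinear minimizer. If also (4) is strict for $f(\cdot,d)$ with positive probability, every minimizer is collinear.

Convexity is the case $\mathcal A=0$.

*Proof:* Steps 1–4 use neither coercivity nor $F_0$, and will be used again later.

*Step 1.* Let $W$ be noncollinear and put $j(\lambda)=E\{f(\lambda y,d)\}$, $\lambda\in\Lambda$. Given $(T,d)$, the density $\varphi_T$ of $y$ is Gaussian with mean $\alpha T$ and variance $s^2$, and $\partial\varphi_T/\partial s=s\varphi_T''$. Hence
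$$\Delta(W):=\frac1s\frac{\partial J}{\partial s}-\mathcal A[j]=E\{\langle f''-\mathcal Af,\varphi_T\rangle\},\tag{5}$$
where the operators act on $y$. The interchanges of integration and differentiation are justified by the exponential bound for $\lambda$ near $1$, and by $f\ge0$ elsewhere. Thus (4) implies $\Delta\ge0$, and strictness with positive probability implies $\Delta>0$. Note that $\mathcal A[j]\ge0$ whenever $j$ is minimal at $1$.

*Step 2.* Put $G(\lambda,\tau)=E\{f(\lambda(T+\sqrt{2\tau}Z),d)\}$. We claim that (1) follows from three conditions:

(a) $G$ is continuous from $\Lambda\times[0,\infty)$ to $[0,\infty]$.

(b) At each noncollinear $W$, some generator gives $\Delta(W)\ge0$.

(c) If $\tau>0$ and $G(\cdot,\tau)$ is minimal at an infinite $\lambda$, then $\partial G/\partial\tau\ge0$ there.

Indeed, $M(\tau)=\min_\Lambda G(\cdot,\tau)$ is finite and continuous. Let $\tau>0$ and let $\lambda$ attain this minimum. If $\lambda$ is finite and nonzero, then $s^2=2\lambda^2\tau$, and
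$$\frac{\partial G}{\partial\tau}=\frac{\lambda^2}{s}\frac{\partial J}{\partial s}\ge\lambda^2\mathcal A[j]\ge0 .$$
The derivative is zero if $\lambda=0$, and (c) covers the remaining case. Therefore $M(\tau-\epsilon)\le M(\tau)+o(\epsilon)$ as $\epsilon\downarrow0$.

It follows that, for $\delta>0$, the minimum of $M(\tau)+\delta\tau$ on any interval $[0,\tau_1]$ is at $0$. So $M(\tau)\ge M(0)$, and $M(0)$ is the right side of (1). This bounds $J$ from below when $\alpha\neq0$, and continuity of $J$ covers $\alpha=0$.

*Step 3.* Suppose the criteria with sections in a convex cone $\mathcal C$ have the Wiener property. We claim that for every $\tau>0$ there is a probability measure $\pi_\tau$ on $\Lambda$ with
$$\int F(\lambda y)\,\pi_\tau(d\lambda)\le E\{F(y+\sqrt{2\tau}Z)\},\qquad F\in\mathcal C,\ y\ne0.\tag{6}$$

Take finitely many $F_i\in\mathcal C$ and compactly supported test functions $\varphi_i\ge0$, and set
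$$u(\lambda)=\sum_i\Big[K_{F_i,\varphi_i}(\lambda)-\int E\{F_i(y+\sqrt{2\tau}Z)\}\varphi_i(y)\,dy\Big].$$
Let $w_i$ be $\varphi_i$ divided by the density of $T$. Use $f=\sum_i[w_i(d)+\epsilon]F_i(y)$ and $d=T+\delta Z'$, with $Z'$ standard Gaussian and independent of $X$. For small $\delta$,
$$w_i(T)\le E\{w_i(d)+\epsilon\mid T\}\le w_i(T)+2\epsilon .$$
The inequality $\inf_\lambda J(\lambda,0)\le J(1,\sqrt{2\tau})$ now gives $\min u\le O(\epsilon)$. Hence $\min u\le0$.

The real continuous functions on $\Lambda$ lying below some such $u$ form a convex cone, which misses the open cone of strictly positive functions. The Hahn–Banach theorem gives a probability measure $\pi_\tau$ whose integral is nonpositive on the first cone. By monotone convergence, $\int u\,d\pi_\tau\le0$ for every $u$. This proves (6) for almost all $y$, and Fatou's lemma extends it to all $y\ne0$.

*Step 4.* For any probability measures $\pi_\tau$ on $\Lambda$, put
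$$e_\tau=\tau+\int\kappa\,d\pi_\tau+\Big|\int\chi\,d\pi_\tau\Big|.$$
Every sequence $\tau\to0$ has a subsequence along which
$$\frac{\tau}{e_\tau}\to c,\qquad \frac1{e_\tau}\int\chi\,d\pi_\tau\to b,\qquad \frac{\kappa\pi_\tau}{e_\tau}\to2a\delta_1+\kappa\nu\quad\text{weakly}.\tag{7}$$
This defines $c\ge0$ and a generator $\mathcal A$, not both zero.

Suppose $K:\Lambda\to(-\infty,\infty]$ is continuous, is smooth near $1$, and satisfies $\int K\,d\pi_\tau\le K(1)+L\tau+o(\tau)$. The function $[K-K(1)-\chi K'(1)]/\kappa$, given the value $K''(1)/2$ at $1$, is lower semicontinuous and bounded below. Integrating it against the measures in (7) gives $\mathcal A[K]\le cL$.

In particular, integrate (6) against a test function $\varphi\ge0$. The right side becomes $K(1)+\tau\langle F'',\varphi\rangle+o(\tau)$, so
$$cF''\ge\mathcal AF,\qquad F\in\mathcal C.\tag{8}$$

*Step 5.* For necessity it remains to show that $c>0$. The difference $F_0(\lambda y_0)-F_0(y_0)$ is at least a positive multiple of $\kappa(\lambda)$. So (6) at $y_0$ gives $\int\kappa\,d\pi_\tau=O(\tau)$. If $c=0$, then $a=0$, $\nu=0$ and $b\ne0$, and (8) reads $byF_0'\le0$. This is impossible, because $yF_0'$ changes sign at $y_0$.

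For sufficiency we may assume that $f(\cdot,d)$ is nonzero with positive probability. Dominated convergence and Fatou's lemma give (a), with $G(\pm\infty,\tau)=\infty$. Thus (c) is vacuous, and Step 1 gives (b). So (1) holds, and its right side is attained. Finally, a noncollinear minimizer would have $\partial J/\partial s=0$ and $\mathcal A[j]\ge0$, which is incompatible with $\Delta>0$. □

For a perceptron with activation $g$ and loss $\ell$, the criterion is
$$f(y,d)=\ell(g(y),d),\qquad \ell(\cdot,d):\mathbb R\to[0,\infty)\ \text{convex}.\tag{9}$$
It need be neither convex nor coercive in $y$. Here the condition can be solved completely.

*Theorem 2:* Let $g$ be continuous, nondecreasing, nonconstant and exponentially bounded. The criteria (9) have the Wiener property if and only if $g'$ is a positive multiple of one of
$$1,\qquad e^{-y^2/2r^2},\qquad (1-y^2/r^2)^{(n-3)/2}\,\mathbf 1_{\{|y|<r\}},\tag{10}$$
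with real parameters $r>0$ and $n>1$.

For these $g$, if $\ell(\cdot,d)$ is strictly convex, every noncollinear stationary point satisfies $W^T\nabla^2J(W)W<0$. Hence every local minimum is collinear.

*Proof:* For necessity, apply Steps 3 and 4 to the cone generated by the hinges $(g-k)_+$ and $(k-g)_+$, $k\in\mathbb R$.

Test (8) for $F=(g-k)_+$ with $\varphi$ compactly supported in $\{g<k\}$. Then $K$ vanishes near $1$, so $\int K\,d\nu=0$. Thus, for $\nu$-almost all $\lambda$, we have $g(\lambda y)\le k$ almost everywhere on $\{g<k\}$. Using both hinges and all rational $k$, we get $g(\lambda y)=g(y)$ for almost all $y$. For $\lambda\neq1$ this forces $g$ to be constant, by monotonicity if $\lambda\le0$ and by continuity at the origin if $\lambda>0$. Hence $\nu=0$.

With $q=c-ay^2$, inequality (8) is now $qF''-byF'\ge0$. On a bounded interval each of $\pm g$ is a hinge plus a constant. Therefore
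$$qg''=byg'\tag{11}$$
in the sense of distributions. On an interval where $q\ne0$, the solution $g'$ is smooth and is either zero or strictly positive. It cannot be positive where $q<0$, since a hinge with its corner there would give $qF''-byF'$ a negative atom.

The measure $g'$ is nonzero and has no atoms. This rules out $c=0<a$. It also rules out $c=a=0$, where $b\ne0$ and (11) gives $yg'=0$. So we may take $c=1$.

If $a=0$, then $g'\propto e^{by^2/2}$, and the growth bound requires $b\le0$. If $a>0$, we obtain the third function in (10), with $r=a^{-1/2}$ and $n=3-b/a$. Its integrability requires $n>1$.

For sufficiency, rescale $W$ so that $r=1$. For the first two functions in (10), $E\{g(y)\mid T,d\}$ equals, respectively,
$$g(\alpha T)\qquad\text{and}\qquad g\big(\alpha T/\sqrt{1+s^2}\big).\tag{12}$$
Jensen's inequality then gives (1) in these two cases.

In the three cases take $\nu=0$ and $(a,b)=(0,0)$, $(0,-1)$, $(1,3-n)$, respectively, and put $q=1-ay^2$. The function $qg'$ is nonnegative and locally absolutely continuous, with derivative $(b-2a)yg'$. If $F=\Psi\circ g$, where $\Psi$ is convex with right derivative $\Psi'$, the product rule gives
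$$F''-\mathcal AF=(qF')'-(b-2a)yF'=qg'\,d[\Psi'(g)]\ge0.\tag{13}$$
The inequality is strict when $\Psi$ is strictly convex. At a noncollinear stationary point, (5) then reads $-aj''(1)>0$. Since $j''(1)=W^T\nabla^2J(W)W$, the last assertion of the theorem follows. When $a=0$ there are no such points.

It remains to prove (1) for the third function. The sections are constant on each side of $[-1,1]$, so (a) holds by dominated convergence, and (13) gives (b). For (c), put $H(S,\tau)=G(1/S,\tau)$, $S\ge0$. Let $p$ be the density of $\sqrt{2\tau}Z$. Then
$$H(S,\tau)=H(0,\tau)+S\,E\Big\{\int_{-1}^1[f(y,d)-f(\operatorname{sgn}y,d)]\,p(Sy-T)\,dy\Big\},$$
so $H$ is smooth up to $S=0$ for $\tau>0$. Since $g-g(0)$ is odd and $\ell$ is convex,
$$f(y,d)+f(-y,d)\le f(1,d)+f(-1,d).$$
Hence $H_S(0,\tau)\le0$. If $S=0$ is a minimum point, we must therefore have $H_S(0,\tau)=0$ and $H_{SS}(0,\tau)\ge0$.

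In these variables, $\Delta\ge0$ reads
$$H_\tau\ge H_{SS}+\frac{n-1}{S}H_S .$$
Letting $S\downarrow0$ gives $H_\tau(0,\tau)\ge nH_{SS}(0,\tau)\ge0$. The case $\lambda=-\infty$ is symmetric, and Step 2 completes the proof. □

We next restrict the loss to the squared error, as in the examples of [1]:
$$f(y,d)=[h(d)-g(y)]^2,\tag{14}$$
where $h$ is any measurable, exponentially bounded function. Let $p_\sigma$ be the centered Gaussian density of variance $\sigma^2$.

*Theorem 3:* Let $g$ be continuous and nondecreasing, with $g(\pm\infty)=\pm1$. The criteria (14) have the Wiener property if and only if both of the following hold.

(i) $g$ is odd, and $1-g(y)\le Ce^{-\epsilon y^2}$ for $y>0$, for some $C,\epsilon>0$.

(ii) For every $\sigma>0$ there is a generator with
$$g''=\mathcal Ag,\qquad \langle(g^2)''-\mathcal A(g^2),p_\sigma\rangle\ge0 .$$

Moreover, $J$ attains its minimum whenever $g$ is odd and $1-g$ is integrable on $(0,\infty)$.

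*Proof:* We begin with the last assertion. Compactify $\mathbb R^N$ by adding a point $\infty v$ for each unit vector $v$. Then $J$ extends continuously. Let $p(\cdot\mid d)$ be the conditional density of $v^TX$ given $d$. As $\lambda\to\infty$, dominated convergence and the oddness of $g$ give
$$\begin{aligned}\lambda[J(\lambda v)-J(\infty v)]&=E\Big\{\int[f(y,d)-f(\infty y,d)]\,p(y/\lambda\mid d)\,dy\Big\}\\&\to E\{p(0\mid d)\}\int(g^2-1)\,dy<0.\end{aligned}$$
So no ray has its minimum at infinity, and $J$ attains its minimum.

Now assume (i) and (ii). Condition (a) holds by dominated convergence, and we have just shown that (c) is vacuous. Given $W$, use the generator for $\sigma^2=W^TRW$. Since $g''=\mathcal Ag$ and $E\{\varphi_T\}=p_\sigma$, identity (5) gives
$$\Delta(W)=\langle(g^2)''-\mathcal A(g^2),p_\sigma\rangle\ge0 .$$
Step 2 yields (1).

Conversely, assume the Wiener property. Fix $\sigma,\tau>0$ and take $d=T+Z'$. For bounded $h$, the function $u_h(\lambda)=J(\lambda\sigma,0)-J(\sigma,\sqrt{2\tau})$ is continuous on $\Lambda$, has nonpositive minimum, and is affine in $h$. Separation, as in Step 3, gives $\pi_\tau$ with $\int u_h\,d\pi_\tau\le0$ for all $h$.

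The part linear in $h$ must vanish. Gaussian convolution is injective on integrable functions, so
$$\int g(\lambda y)\,\pi_\tau(d\lambda)=E\{g(y+\sqrt{2\tau}Z)\},\qquad y\ne0.\tag{15}$$
The choice $h=0$ gives
$$\int E\{g(\lambda\sigma T)^2\}\,\pi_\tau(d\lambda)\le E\{g(\sigma T+\sqrt{2\tau}Z)^2\}.\tag{16}$$

Letting $y\to\pm\infty$ in (15) shows that $\pi_\tau$ is carried by $(0,\infty]$. The right side is continuous at $0$, so $\pi_\tau\{\infty\}=0$ and $g(0)=E\{g(\sqrt{2\tau}Z)\}$ for all $\tau$. By uniqueness of Laplace transforms, the even part of $g$ is constant. Its limit at infinity is zero, so $g$ is odd.

Next replace $y$ by $\sqrt{2\tau}y$ in (15), and let $\tau\to\infty$ along a subsequence. We obtain a probability measure $\pi$ on $[0,\infty]$ with
$$\int[1-g(\lambda y)]\,\pi(d\lambda)=2\Pr\{Z>y\},\qquad y>0.$$
Clearly $\pi\ne\delta_\infty$, so $\pi[0,\lambda_0]>0$ for some finite $\lambda_0>0$. The left side is at least $\pi[0,\lambda_0]\,[1-g(\lambda_0y)]$, which proves (i).

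Step 4, applied to (15) with both signs and to (16), gives
$$cg''=\mathcal Ag,\qquad \langle c(g^2)''-\mathcal A(g^2),p_\sigma\rangle\ge0,$$
with $\nu$ carried by $[0,\infty]$. This is (ii), provided $c>0$.

Suppose $c=0$. Take a nonzero smooth $B\ge0$ with compact support in $(0,\infty)$, and put $K=K_{g,-B'}$. Then $K(\lambda)=\int B(y/\lambda)\,dg(y)$ on $(0,\infty)$. This function is nonnegative, is not identically zero, and vanishes at $0$ and $\infty$. Dilating $B$ shows that $\mathcal A[K(\lambda_1\cdot)]=0$ for every $\lambda_1\in(0,\infty)$.

Taking for $\lambda_1$ the largest and then the smallest maximum point of $K$ in $(0,\infty)$ gives $\nu=0$. Thus $a\lambda^2K''+b\lambda K'=0$ with $(a,b)\ne(0,0)$. This makes $K$ monotone, a contradiction. □

Finally, consider a layer of $m$ units, with
$$J(W_1,\dots,W_m)=E\{\ell(g(W_1^TX),\dots,g(W_m^TX),d)\}.$$
Here $\ell\ge0$ is jointly convex in its first $m$ arguments, and the integrand is exponentially bounded. This includes a linear output layer followed by a convex loss.

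*Theorem 4:* Let $m\ge2$, and let $g$ satisfy the hypotheses of Theorem 2. Restricting every $W_i$ to the line through $R^{-1}P$ leaves $\inf J$ unchanged, for all such $\ell$ and all data, if and only if $g'$ is a positive multiple of one of the first two functions in (10).

*Proof:* Sufficiency follows from (12) and Jensen's inequality. By Theorem 2, it remains to exclude the third function, with $r=1$.

Take two units with weighted sums $T+\sqrt{2\tau}Z$ and $2T+\sqrt{2\tau}Z$. Step 3, carried out on $\Lambda^2$, gives random gains $(A_1,A_2)$, depending on $\tau$, such that
$$E\{\Psi(g(A_1t),g(2A_2t))\}\le E\{\Psi(g(t+\sqrt{2\tau}Z),g(2t+\sqrt{2\tau}Z))\}\tag{17}$$
for all convex $\Psi\ge0$ and all $t\ne0$.

The law $\pi_\tau$ of either $A_i$ satisfies (6) for all hinges. By the proof of Theorem 2, every limit in (7) has $\nu=0$ and $a=c>0$. Hence $\kappa\pi_\tau/\tau\to2\delta_1$. Consequently
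$$E\{k(A_i)^2\}=2k'(1)^2\tau+o(\tau)$$
for each real continuous $k$ on $\Lambda$ that vanishes and is differentiable at $1$.

Fix $0<t<1/2$ and take
$$\Psi(v_1,v_2)=\Big[\frac{v_1-g(t)}{g'(t)}-\frac{v_2-g(2t)}{g'(2t)}\Big]^2 .$$
On the right of (17) the first-order terms cancel, leaving $O(\tau^2)$. On the left, the two fractions have root-mean-square values asymptotic to $t\sqrt{2\tau}$ and $2t\sqrt{2\tau}$. By the triangle inequality the left side is at least $2t^2\tau+o(\tau)$, a contradiction. □

We apply these results to some particular nonlinearities.

*Case 1.* $g(y)=\max(-1,\min(y,1))$, the soft limiter.

This is $n=3$ in (10). For the squared error (14), with any $h$ and any data, an optimal weight vector exists by Theorem 3. Every local minimum has the form $\alpha R^{-1}P$ by Theorem 2.

*Case 2.* $g(y)=\tanh y$.

Condition (i) fails, and an explicit counterexample can be given. The logistic law is a Gaussian scale mixture [12], so $\tanh y=E\{\operatorname{erf}(y/\sqrt{2V})\}$ for a nonconstant random variable $V>0$.

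Let $E\{d^2\}=1$ and $\rho_0^2=P^TR^{-1}P$. Choose $\rho_*\in(\rho_0/2,\rho_0)$ and
$$h(d)=L\Big[d+\frac{d^3-3d}{3\rho_*^2}\Big],\qquad L>0.$$
Suppose $y$ has variance $\sigma^2$ and correlation $\rho$ with $d$, and put $\xi=\rho\sigma/\sqrt{\sigma^2+V}$. Gaussian integration by parts gives
$$J=E\{h^2\}+E\{g^2\}-2L\sqrt{2/\pi}\;E\{\xi-\xi^3/(3\rho_*^2)\}.$$

On $[-\rho_0,\rho_0]$ the cubic has its unique maximum at $\rho_*$. Since $V$ is nonconstant, the last expectation has its unique maximum over $[0,\infty]\times[-\rho_0,\rho_0]$ at $(\sigma,\rho)=(\infty,\rho_*)$. Minimizers of $J$ exist by Theorem 3, and $0\le E\{g^2\}\le1$. So their correlations tend to $\rho_*$ as $L\to\infty$.

Their angle with the Wiener solution, in the metric $R$, therefore tends to $\arccos(\rho_*/\rho_0)$. This can be any value strictly between $0^\circ$ and $60^\circ$.

*Case 3.* $g$ is odd, and $1-g(y)=u(y)/u(0)$ for $y\ge0$, where
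$$u(y)=\int_0^\infty x^{-\theta}e^{-(x+y)^2/2}\,dx,\qquad 0<\theta<1 .$$

Integration by parts gives $u''+yu'+\theta u=0$. Thus $g''=\mathcal Ag$ for $\mathcal AF=-yF'+\theta[F(\infty y)-F(y)]$, and
$$(g^2)''-\mathcal A(g^2)=2(g')^2-\theta(1-|g|)^2 .$$
The ratio $w=-u'/u$ satisfies $w>y$ and $w'=w^2-yw+\theta>0$. Also $w(0)\to\sqrt{2/\pi}$ as $\theta\to0$. For small $\theta$ we therefore have $2w^2>\theta$, and (i) and (ii) hold.

Since $g''(0+)=\theta$, this activation is not among those in (10). The squared error thus admits strictly more activations than the class of all convex losses.

*Case 4.* $f(y,d)=y^2+h(d)\sin y+|h(d)|$.

With $\mathcal AF=F(0)-F(y)$ we find $f''-\mathcal Af=2+y^2>0$. By Theorem 1, every global minimizer is collinear. A generator with $\nu=0$ that served for all values of $h$ would need $(ay^2-1)\sin y=by\cos y$ identically, which is impossible. The integral term in (3) therefore cannot be omitted.

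## III. Conclusion

For Gaussian data and a perceptron without threshold, optimality of the Wiener direction is a property of the nonlinearity. For the coercive cones of Theorem 1 it is equivalent to inequality (4). Among continuous nondecreasing activations of at most exponential growth, it holds for all convex losses exactly when the activation is linear, an error function or a limiter in (10). Only the first two kinds keep the property in a layer of several units.

These characterizations concern classes in which the training signal may enter arbitrarily, so an individual criterion outside them can still have a collinear optimum. Discontinuous activations and networks with several nonlinear layers are not covered.

## References

[1] A. Feuer and R. Cristi, "On the optimal weight vector of a perceptron with Gaussian data and arbitrary nonlinearity," *IEEE Trans. Signal Processing*, vol. 41, no. 6, June 1993.

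[2] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inform. Theory*, vol. IT-4, pp. 69–72, 1958.

[3] K.-C. Li and N. Duan, "Regression analysis under link violation," *Ann. Statist.*, vol. 17, pp. 1009–1052, 1989.

[4] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. A. Erdogdu, "Neural networks efficiently learn low-dimensional representations with SGD," in *Proc. ICLR*, 2023.

[5] N. Tsikouras, Y. Pantis, I. Mitliagkas, and C. Tzamos, "A derandomization framework for structure discovery: Applications in neural networks and beyond," arXiv:2510.19382, 2025.

[6] J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho, "Removing spurious minima for planar features by skip connections," arXiv:2610.01728, 2026.

[7] A. Yatchew and Z. Griliches, "Specification error in probit models," *Rev. Econ. Statist.*, vol. 67, pp. 134–139, 1985.

[8] J. F. C. Kingman, "Random walks with spherical symmetry," *Acta Math.*, vol. 109, pp. 11–53, 1963.

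[9] P. Carmona, F. Petit, and M. Yor, "Beta-gamma random variables and intertwining relations between certain Markov processes," *Rev. Mat. Iberoamericana*, vol. 14, pp. 311–367, 1998.

[10] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, pp. 423–439, 1965.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[12] D. F. Andrews and C. L. Mallows, "Scale mixtures of normal distributions," *J. Roy. Statist. Soc. B*, vol. 36, pp. 99–102, 1974.
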